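\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\str}{STr}
\DeclareMathOperator{\sdet}{SDet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\e}{{\rm e}}
\newcommand{\Mt}{\widetilde M}

\title{The Microscopic Dirac Spectrum in the Effective Theory\\
of QCD$_3$ from a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Szabo's determinant formula for the microscopic
spectral correlators of the zero-momentum, partially quenched effective theory
of three-dimensional QCD. The effective theory is taken as given. It may contain
any even number of sea quarks, with real masses in opposite pairs, and the
correlators may be of any order, at distinct spectral points. An explicit
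polynomial map of the Goldstone supermanifold reduces the partition function to
Gaussian integrals, which are summed by Cauchy's determinant. No polar
coordinates, Itzykson-Zuber integrals or Efetov-Wegner terms occur. We also prove
that the result is the microscopic limit of the Gaussian unitary ensemble with
the same sea quarks.
\end{abstract}

\section{Introduction and Summary}

Consider three-dimensional QCD (QCD$_3$) with at least three colours and $2n$
fundamental quarks, whose masses come in pairs of opposite sign. Suppose that its
flavour symmetry breaks spontaneously as $U(2n)\to U(n)\times U(n)$.
Verbaarschot and Zahed \cite{VZ} proposed that the smallest Dirac eigenvalues are
then described by a unitary random matrix model. Measure the eigenvalues $u_a$
and the masses $\pm\omega_j$ in units of $1/V\Sigma_0$, where $V$ is the volume
and $\Sigma_0$ the condensate. The joint eigenvalue density of the model is
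proportional to
\begin{equation}
\Delta[u]^2\,\prod_{a=1}^N\Bigl(\e^{-u_a^2/2N}\prod_{j=1}^n(u_a^2+\omega_j^2)\Bigr),
\qquad \Delta[z]=\prod_{a<b}(z_a-z_b).
\label{rmt}
\end{equation}
Its large $N$ correlators were studied in \cite{VZ,DN,AD}.

Szabo \cite{Szabo} derived the correlators from field theory instead. To probe
the spectrum one adds $k$ valence quarks of masses $x_l$ and $k$ bosonic ghost
quarks of masses $y_l$. Let $\sigma_l$ be the sign of ${\rm Re}\,y_l$, and suppose
that $r$ of these signs are positive and $s$ negative. The zero-momentum effective
partition function is
\begin{equation}
Z_\sigma=\int DQ~\e^{\str MQ},\qquad Q=U\,\Gamma\,U^{-1},
\label{Z}
\end{equation}
where
\begin{equation}
M=\diag(\omega,-\omega,x\,|\,y),\qquad
\Gamma=\diag(1_n,-1_n,\sigma\,|\,\sigma).
\end{equation}
Here $DQ$ is the invariant Berezin measure on the Goldstone supermanifold
\begin{equation}
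\frac{GL(2n+k|k)}{GL(n+r|r)\times GL(n+s|s)},
\label{coset}
\end{equation}
and the commuting variables run over
\begin{equation}
{\cal X}=\frac{U(2n+k)}{U(n+r)\times U(n+s)}\times\frac{U(r,s)}{U(r)\times U(s)}.
\label{domain}
\end{equation}
The measure is normalized so that at $x=y$ the integral equals the ordinary
partition function $Z_0$, which is the case $k=0$.\footnote{In \cite{Szabo} the
exponent carries a factor $-i$, which is removed at the end by continuing the
masses. We use the continued masses throughout, so that (\ref{Z}) converges
absolutely.} The susceptibility
\begin{equation}
\Sigma(y_1,\dots,y_k)=\frac1{Z_0}\,
\frac{\partial^kZ_\sigma}{\partial x_1\cdots\partial x_k}\bigg|_{x=y}
\end{equation}
represents the average of $\prod_l\sum_a(y_l+iu_a)^{-1}$. The microscopic
$k$-point function of the effective theory is defined as its discontinuity,
\begin{equation}
\rho_s(u_1,\dots,u_k)=\frac1{(2\pi)^k}\lim_{\epsilon\to0^+}
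\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k~
\Sigma(-iu_1+\sigma_1\epsilon,\dots,-iu_k+\sigma_k\epsilon).
\label{rhodef}
\end{equation}
That (\ref{Z}) describes the gauge theory is a physical assumption. Heuristic
arguments for it are given in \cite{Szabo}, and we do not prove it. The main
result of that paper is the following statement about (\ref{Z}).

\medskip\noindent{\bf Theorem.} {\it Let $n\geq0$ and $k\geq1$. Let
$\omega_1,\dots,\omega_n$ be real, and let $u_1,\dots,u_k$ be real and distinct.
Then the limit {\rm(\ref{rhodef})} exists, and
\begin{equation}
\rho_s(u_1,\dots,u_k)=\frac1{\pi^k}\,
\frac{\det\begin{bmatrix}
\dfrac{\sinh(\omega_i+\omega_j)}{\omega_i+\omega_j}&
\dfrac{\sinh(\omega_i+iu_{l'})}{\omega_i+iu_{l'}}\\[3mm]
\dfrac{\sinh(\omega_j-iu_l)}{\omega_j-iu_l}&
\dfrac{\sin(u_l-u_{l'})}{u_l-u_{l'}}\end{bmatrix}}
{\det\left[\dfrac{\sinh(\omega_i+\omega_j)}{\omega_i+\omega_j}\right]},
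\label{main}
\end{equation}
with $1\leq i,j\leq n$ and $1\leq l,l'\leq k$. All quotients are extended by
continuity, so equal and vanishing masses are included. The same function is the
$N\to\infty$ limit of the $k$-point function of the ensemble {\rm(\ref{rmt})}.}
\medskip

The derivation in \cite{Szabo} builds on Zirnbauer's treatment of circular
ensembles \cite{Zcirc}. It doubles the number of valence quarks and gives each sea
quark a heavy ghost partner. It then passes to polar coordinates, whose
Berezinian is singular, and applies the supersymmetric Itzykson-Zuber formula.
Finally it argues that the resulting Efetov-Wegner boundary terms drop out, and
sends the auxiliary masses to infinity. Agreement with the matrix model formulas
is checked in special cases.

Later field theory derivations use replicas \cite{ADDV,ADS}, and so rest on a
continuation in the number of flavours. On the random matrix side, averages of
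ratios of characteristic polynomials are known both as sums over permutations
\cite{AS,FS,CFZ} and as determinants \cite{BDS,BS,KG}. Our intermediate formulas
(\ref{sum}) and (\ref{det}) have these two forms. To deduce the theorem from the
random matrix results, however, one must still identify their large $N$ limit with
the superintegral (\ref{Z}). For $n=0$ and $r=s=1$ that integral is evaluated by
direct integration in \cite{RB}.

We evaluate (\ref{Z}) itself, for all $n$, $r$ and $s$, using one observation.
The matrix $P=(1+Q)/2$ is a projector, and so is
\begin{equation}
\Phi_t(P)=P-t\,PM(1-P)
\label{Phi}
\end{equation}
for every complex $t$. Substituting $\Phi_t$ in (\ref{Z}) leaves the integral
unchanged, and for large $t$ along a suitable ray it concentrates the integrand at
the diagonal projectors. Cauchy's identity sums their contributions to a
determinant in which each $\sigma_l$ occurs in one column only. The discontinuity
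(\ref{rhodef}) is then taken column by column and gives (\ref{main}). None of the
steps of \cite{Szabo} listed above is needed.

The exactness of the saddle point sum is an instance of the Duistermaat-Heckman
phenomenon \cite{DH}, whose role in unitary sigma-models was explained by
Zirnbauer \cite{Zrep}. General localization theorems on supermanifolds can be found
in \cite{SZ,Lavaud,SV}. The damping factor produced by (\ref{Phi}) is the one
familiar from the deformation argument of Bismut and Witten \cite{BW}. Moving a
cycle inside a complex coadjoint orbit is an idea of Rossmann and of Schmid and
Vilonen; see Libine \cite{Libine}. Our contribution is to carry out the deformation
on the non-compact supercoset by the explicit map (\ref{Phi}). The chain rule then
takes the place of equivariant forms, and no localization theorem is quoted.

Section 2 fixes the measure. Section 3 computes the partition function. Section 4
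proves both parts of the theorem and gives examples. The convergence estimates are
collected in appendix A.

\section{Low Energy Effective Field Theory}

Put $P_0=(1+\Gamma)/2$, so that (\ref{coset}) is the complex supermanifold of
projectors $P=UP_0U^{-1}$. The labels $F$ and $B$ refer to quarks and ghosts, and
$\str A=\tr A_{FF}-\tr A_{BB}$. The labels $\pm$, and all $2\times2$ block
matrices in sections 2 and 3, refer to the eigenspaces of $\Gamma$. The Berezinian
$\sdet$ has the commuting components in its numerator. The {\it body} of a
function is its value when all Grassmann variables vanish, and $\|\cdot\|$ is the
Hilbert-Schmidt norm.

We use two standard facts of superanalysis \cite{Berezin}. The Berezinian is
multiplicative. Compactly supported Berezin integrals obey the change of variables
formula, and in particular the divergence of a compactly supported vector field
integrates to zero.

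\subsection{Coset Parametrization}

Up to a constant, $DQ$ is the Berezin volume element of the off-diagonal blocks of
$U^{-1}dU$. Around any point $gP_0g^{-1}$ we have holomorphic coordinates $(a,b)$
given by
\begin{equation}
U=g\begin{pmatrix}1&0\\a&1\end{pmatrix}\begin{pmatrix}1&-b\\0&1\end{pmatrix},
\qquad
U^{-1}dU=\begin{pmatrix}b\,da&-db-b\,da\,b\\da&-da\,b\end{pmatrix}.
\label{DM}
\end{equation}
The off-diagonal blocks are triangular in $(da,db)$, so $DQ$ is a constant multiple
of $da\,db$. These are the Dyson-Maleev coordinates; see \cite{IS}. We use them
only to compute a Jacobian.

\subsection{Integration Domain}

The domain (\ref{domain}) is the orbit of $P_0$ under $G=U(2n+k)\times U(r,s)$.
The elements of $G$ are $g=\diag(g_F|g_B)$, with $g_F$ unitary and
$g_B^\dagger\sigma g_B=\sigma$. Since $\cal X$ is a real form of the body of
(\ref{coset}), holomorphic functions, vector fields and volume elements restrict to
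smooth ones over $\cal X$, with complex coefficients. This is the usual meaning of
(\ref{Z}) \cite{Zriem}.

The whole integration supermanifold is covered by $U=g\,\e^\theta$. Here $\theta$
has independent Grassmann variables in the odd entries of its off-diagonal blocks,
and zeros elsewhere. The only redundancy is the stabilizer of $P_0$ in $G$, which is
compact. By $G$-invariance,
\begin{equation}
\int DQ~F=\int_Gdg\int d\theta~j(\theta)\,
F\bigl(g\,\e^\theta P_0\,\e^{-\theta}g^{-1}\bigr),
\label{global}
\end{equation}
where $dg$ is Haar measure and $j$ is a fixed polynomial whose form is not needed.
This is the invariant Berezin integral when $F$ has compact support, and it defines
the integral when $F$ decreases rapidly.

Write $H=\str MQ$. At $\theta=0$ we have $Q_{BB}=g_Bg_B^\dagger\sigma$, and
therefore
\begin{equation}
{\rm Re}\,H\big|_{\theta=0}\leq C-c\,\|g\|^2,\qquad
c=\min_l\sigma_l\,{\rm Re}\,y_l>0.
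\label{decay}
\end{equation}
(For $k=0$ the group is compact and any $c>0$ will do.) Expanding in $\theta$ brings
down only polynomials in $g$ and $g^\dagger$. Hence (\ref{Z}) converges, and it is
holomorphic in all the masses as long as $\sigma_l\,{\rm Re}\,y_l>0$.

To fix the constant in $DQ$ we use coordinates near $P_0$ that are adapted to
$\cal X$:
\begin{equation}
U=\exp\begin{pmatrix}0&-\beta\\\alpha&0\end{pmatrix},\qquad
\alpha_{FF}=\beta_{FF}^\dagger,\quad\alpha_{BB}=-\beta_{BB}^\dagger.
\label{local}
\end{equation}
Then $DQ=(1+O(\alpha,\beta))\,d\alpha\,d\beta$, and the body of $\str\beta\alpha$ is
positive definite. We require $\int d\alpha\,d\beta\,\e^{-2\str\beta\alpha}=1$.
Section 3.4 shows that this is the normalization $Z_\sigma|_{x=y}=Z_0$. If an
operator $K$ multiplies each entry of $\beta$ by a number with positive real part,
then integrating entry by entry gives
\begin{equation}
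\int d\alpha\,d\beta~\e^{-2\str(K\beta)\alpha}=\frac1{\sdet K}.
\label{gauss}
\end{equation}
For $k=0$ the measure is positive, so $Z_0>0$ for all real masses.

\section{Finite Volume Partition Functions}

In this section we let the sea masses be independent,
$M=\diag(\omega,-\omega',x\,|\,y)$. Until we continue analytically at the end, the
entries of $M$ are real and distinct, with $\sigma_ly_l>0$.

\subsection{Two Flavours}

The mechanism is already visible for $n=1$, $k=0$ and $\omega'=\omega$. Then
$\cal X$ is a sphere and $q=Q_{11}$ is uniformly distributed on $[-1,1]$. The map
(\ref{Phi}) sends $q$ to $q-t\omega(1-q^2)$ and fixes the endpoints, so
\begin{equation}
Z_0=\int_{-1}^1dq~\e^{2\omega q}
=\int_{-1}^1dq~(1+2t\omega q)\,\e^{2\omega q-2t\omega^2(1-q^2)}.
\end{equation}
As $t\to\infty$ only the poles $q=\pm1$ contribute, and they give
$\e^{\pm2\omega}/(\pm2\omega)$. We now repeat this in general.

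\subsection{Change of Variables}

Put $\Mt=U^{-1}MU$. Define a function $E$, and an operator $L$ on upper right
blocks, by
\begin{equation}
E=\str MPM(1-P)=\str\Mt_{+-}\Mt_{-+},\qquad LX=\Mt_{++}X-X\Mt_{--}.
\end{equation}
Another choice of $U$ for the same $P$ changes $L$ by a similarity.

In the chart (\ref{DM}), the point with coordinates $(a,b+X)$ is
$U\left(\begin{smallmatrix}1&X\\0&0\end{smallmatrix}\right)U^{-1}$. So (\ref{Phi})
reads
\begin{equation}
\Phi_t:(a,b)\longmapsto(a,\,b-t\,\Mt_{+-}).
\end{equation}
At fixed $a$, the relation $d\Mt=[\Mt,U^{-1}dU]$ gives $d\Mt_{+-}=-L\,db$. The
Berezinian of $\Phi_t$ is therefore $\sdet(1+tL)$. Also $H\circ\Phi_t=H-2tE$. Thus
$\Phi_t$ pulls $\e^H\,DQ$ back to $F_t\,DQ$, where
\begin{equation}
F_t=\sdet(1+tL)~\e^{H-2tE}.
\label{Ft}
\end{equation}

Consider the body, $U=g\in G$. The quark block of $\Mt$ is Hermitian. Its ghost
block is $\sigma\,g_B^\dagger|y|g_B$, which is $\sigma$ times a Hermitian matrix.
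Hence $\Mt_{++}$ and $\Mt_{--}$ are Hermitian, and so is $L$. From now on we take
\begin{equation}
t=(1+i)\tau,\qquad\tau\geq0.
\end{equation}
Since $|1+t\lambda|\geq1/\sqrt2$ for real $\lambda$, the operator $1+tL$ is
invertible everywhere over $\cal X$.

The vector field $v_t=(D\Phi_t)^{-1}\partial_t\Phi_t$ is therefore regular there.
It satisfies $\Phi_{t+\delta}=\Phi_t\circ({\rm id}+\delta\,v_t)+O(\delta^2)$, so
the chain rule for Berezinians gives
\begin{equation}
\partial_tF_t=v_t(F_t)+F_t\dv v_t=\dv(F_t\,v_t).
\label{div}
\end{equation}
The decay (\ref{decay}) excludes a boundary term at infinity (appendix A). We
conclude that
\begin{equation}
Z_\sigma=\int DQ~F_t\qquad\mbox{for all }\tau\geq0.
\label{indep}
\end{equation}

\subsection{Gaussian Limit}

On the body, $\Mt_{-+}$ equals $\Mt_{+-}^\dagger$ in the quark block and
$-\Mt_{+-}^\dagger$ in the ghost block. The supertrace cancels this sign, so
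\begin{equation}
E\big|_{\theta=0}=\|\Mt_{+-}\|^2\geq0.
\end{equation}
This vanishes exactly when $Q$ commutes with $M$, that is, when $Q$ is diagonal.
Positivity of $Q_{BB}\,\sigma$ then forces $Q_{BB}=\sigma$. The zeros of $E$ on
$\cal X$ are thus the finitely many matrices
\begin{equation}
Q_\varepsilon=\diag(\varepsilon\,|\,\sigma),\qquad
\varepsilon\in\{\pm1\}^{2n+k}\mbox{ with $n+r$ positive entries}.
\end{equation}
As $\tau\to\infty$, only their neighbourhoods contribute to (\ref{indep})
(appendix A).

Each $Q_\varepsilon$ is obtained from $\Gamma$ by a permutation of the quarks. Such
permutations belong to $G$, so it is enough to treat $Q=\Gamma$. Let $L_0$ be $L$ at
that point. In the coordinates (\ref{local}), to first order,
$\Mt_{+-}=-L_0\beta$ and $\Mt_{-+}=M_{--}\alpha-\alpha M_{++}$. Hence
\begin{equation}
E=\str(L_0^2\beta)\alpha+\mbox{terms of order at least three}.
\label{quad}
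\end{equation}
Let $d$ be the number of commuting entries of $\beta$ minus the number of
anticommuting ones. Rescaling $\alpha$ and $\beta$ by $\tau^{-1/2}$ multiplies the
measure by $\tau^{-d}$, while $\sdet(1+tL)=\tau^d\sdet(\tau^{-1}+(1+i)L)$. By
dominated convergence (appendix A) and (\ref{gauss}), the local contribution tends
to
\begin{equation}
\e^{\str M\Gamma}\,\frac{\sdet\bigl((1+i)L_0\bigr)}{\sdet\bigl((1+i)L_0^2\bigr)}
=\frac{\e^{\str M\Gamma}}{\sdet L_0}.
\end{equation}

The eigenvalues of $L_0$ are differences of masses. To write their product, divide
the masses into three sets,
\begin{equation}
R=\{\omega_1,\dots,\omega_n,x_1,\dots,x_k\},\quad
S=\{-\omega'_1,\dots,-\omega'_n\},\quad Y=\{y_1,\dots,y_k\}.
\end{equation}
Let $R_\pm$, $S_\pm$, $Y_\pm$ be the subsets on which $Q_\varepsilon=\pm1$. Write
$[A,B]=\prod_{\xi\in A,\,\eta\in B}(\xi-\eta)$, and denote unions by
juxtaposition. We have shown that
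\begin{equation}
Z_\sigma=\sum_\varepsilon w_\varepsilon\,\e^{\str MQ_\varepsilon},\qquad
w_\varepsilon=\frac{[R_+S_+,Y_-]\,[Y_+,R_-S_-]}{[R_+S_+,R_-S_-]\,[Y_+,Y_-]}.
\label{sum}
\end{equation}
For $n=0$ and $r=s=1$ this agrees with eq.~(21) of \cite{RB}.

\subsection{Determinant Representation}

Define two $(n+k)\times(n+k)$ matrices, with rows $\xi\in R$ and columns
$\eta\in SY$ in the order listed, by
\begin{equation}
C_{\xi\eta}=\frac1{\xi-\eta},\qquad
(W_\sigma)_{\xi\eta}=\frac1{\xi-\eta}\times
\begin{cases}\e^{\xi-\eta}-\e^{\eta-\xi},&\eta\in S,\\
\e^{\sigma_l(\xi-\eta)},&\eta=y_l.\end{cases}
\end{equation}
Cauchy's identity states that $\det C=\Delta[\xi]\,\Delta[-\eta]/[R,SY]$.

Expand $\det W_\sigma$ in exponentials. A row that contributes $\e^{\pm\xi}$ must be
matched with a column that contributes $\e^{\mp\eta}$. So $R_+$ is matched with
$S_-Y_+$, and $R_-$ with $S_+Y_-$. This is possible precisely when
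$|R_+|+|S_+|=n+r$, so the exponentials are those of (\ref{sum}). The coefficient of
$\e^{\str MQ_\varepsilon}$ is $(-1)^p\det C_\varepsilon$, where $p=|S_+|$ and
$C_\varepsilon$ is $C$ with the entries outside these two blocks set to zero.

Reordering rows and columns does not change $\det C_\varepsilon/\det C$, so we may
put the two blocks on the diagonal. Cauchy's identity then gives
\begin{equation}
\frac{\det C_\varepsilon}{\det C}
=\frac{[R_+,S_+Y_-]\,[R_-,S_-Y_+]}{[R_+,R_-]\,[S_+Y_-,S_-Y_+]}.
\end{equation}
Dividing $w_\varepsilon$ by this and cancelling common brackets, we get
\begin{equation}
w_\varepsilon\,\frac{\det C}{\det C_\varepsilon}
=\frac{[S_+,Y]\,[Y,S_-]}{[R,S_-]\,[R_+,S_+]\,[S_+,R_-]}\,
\frac{[Y_+,R_-]}{[R_-,Y_+]}\,\frac{[Y_-,Y_+]}{[Y_+,Y_-]}
=(-1)^p\,\frac{[Y,S]}{[R,S]}.
\end{equation}
Indeed $|R_-|=p+s$, so the last step reverses
$pk+p(p+s)+r(p+s)+rs\equiv p\pmod2$ factors. Summing over $\varepsilon$ and
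inserting the value of $\det C$, we arrive at
\begin{equation}
Z_\sigma=\Pi\,\det W_\sigma,\qquad
\Pi=\frac{[R,Y]}{\Delta[\omega,x]\,\Delta[\omega']\,\Delta[-y]},
\label{det}
\end{equation}
where $\Delta[\omega,x]$ is the Vandermonde product of all $n+k$ elements of $R$. By
analytic continuation (\ref{det}) holds whenever $\sigma_l\,{\rm Re}\,y_l>0$.

We record two properties of this formula. First, $[R,Y]\det W_\sigma$ is entire,
and it is alternating in the elements of $R$ and in those of $S$. So each $Z_\sigma$
extends holomorphically to all complex masses for which the $y_l$ are distinct.
Second, $\Pi$ does not depend on $\sigma$, and
\begin{equation}
\Pi=\frac{\prod_l(x_l-y_l)}{\Delta[\omega]\,\Delta[\omega']}
\left\{\prod_{j,l}\frac{\omega_j-y_l}{\omega_j-x_l}~
\frac{\prod_{l\neq l'}(x_l-y_{l'})}{\Delta[x]\,\Delta[-y]}\right\},
\label{Pi}
\end{equation}
where the factor in braces equals $1$ at $x=y$. Multiplied by $x_l-y_l$, the column
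$y_l$ of $W_\sigma$ tends as $x\to y$ to the unit vector in row $x_l$. Therefore
\begin{equation}
Z_\sigma\big|_{x=y}=Z_0=\frac{2^n}{\Delta[\omega]\,\Delta[\omega']}\,
\det\left[\frac{\sinh(\omega_i+\omega'_j)}{\omega_i+\omega'_j}\right],
\label{Z0}
\end{equation}
which confirms the normalization chosen in section 2.

\section{Microscopic Spectral Correlation Functions}

\subsection{Effective Field Theory}

Set $\omega'=\omega$. The $u_l$ are distinct, so by the holomorphic extension just
noted the limit in (\ref{rhodef}) exists and amounts to setting $y_l=-iu_l$. Since
$Z_0>0$, the result is continuous in $\omega\in{\mathbb R}^n$. We may therefore
assume that the $\omega_j$ are distinct and non-zero.

The sign $\sigma_l$ enters (\ref{det}) only through the column $y_l$, and
$\sum_{\sigma_l}\sigma_l\,\e^{\sigma_l(\xi-y_l)}=2\sinh(\xi-y_l)$. By linearity in
each column,
\begin{equation}
\sum_\sigma\sigma_1\cdots\sigma_k\,Z_\sigma
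=2^{n+k}\,\Pi\,\det\left[\frac{\sinh(\xi-\eta)}{\xi-\eta}\right]_{\xi\in R,\,\eta\in SY}.
\end{equation}
This determinant is regular at $x=y$. So the derivative
$\partial_{x_1}\cdots\partial_{x_k}$ at $x=y$ must act entirely on the factor
$\prod_l(x_l-y_l)$ of (\ref{Pi}), and
\begin{equation}
\rho_s(u_1,\dots,u_k)=\frac{2^n}{\pi^k\,\Delta[\omega]^2\,Z_0}\,
\det\left[\frac{\sinh(\xi-\eta)}{\xi-\eta}\right],
\end{equation}
with rows $\xi=(\omega,-iu)$ and columns $\eta=(-\omega,-iu)$. By (\ref{Z0}) this
is (\ref{main}).

\subsection{Random Matrix Theory}

The second part of the theorem follows from the classical orthogonal polynomial
method \cite{Mehta}, with the masses treated as additional eigenvalues; compare
\cite{AD,AV}. Let $p_m$ be the orthonormal polynomials for the weight
$\mu(u)=\e^{-u^2/2N}$. Put $D=N+n$ and $K_N(z,z')=\sum_{m<D}p_m(z)\,p_m(z')$. For
$z=(i\omega_1,\dots,i\omega_n,u_1,\dots,u_N)$ define
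\begin{equation}
{\cal D}_m=\det\bigl[K_N(z_a,\bar z_b)\bigr]_{1\leq a,b\leq m}.
\end{equation}
Suppose first that the $\omega_j$ are distinct. Then
${\cal D}_D=|\det p_m(z_a)|^2$ is a constant times $|\Delta[z]|^2$, so (\ref{rmt})
is proportional to ${\cal D}_D\prod_a\mu(u_a)$. Expansion along the last row and
column, together with orthonormality, gives the usual rule
\begin{equation}
\int_{\mathbb R}dz_m~\mu(z_m)\,{\cal D}_m=(D-m+1)\,{\cal D}_{m-1},\qquad m>n.
\end{equation}
The $k$-point function is $N!/(N-k)!$ times the marginal density of
$u_1,\dots,u_k$, and so it equals
\begin{equation}
\frac{{\cal D}_{n+k}}{{\cal D}_n}\,\prod_{l=1}^k\mu(u_l).
\label{finiteN}
\end{equation}

The $p_m(z)$ are multiples of the Hermite polynomials $H_m(z/\sqrt{2N})$. Their
classical limit at the origin \cite[\S18.11(ii)]{DLMF} states that
$\sqrt{\pi N}\,p_m(z)-\cos(z-m\pi/2)\to0$ as $N\to\infty$ with $m-N$ fixed,
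uniformly on compact subsets of $\mathbb C$. By the Christoffel-Darboux formula,
\begin{equation}
K_N(z,z')=\sqrt{ND}~\frac{p_D(z)\,p_{D-1}(z')-p_{D-1}(z)\,p_D(z')}{z-z'}
~\longrightarrow~\frac{\sin(z-z')}{\pi(z-z')}
\end{equation}
locally uniformly on ${\mathbb C}^2$. Since $\mu(u_l)\to1$, the function
(\ref{finiteN}) tends to (\ref{main}).

For coinciding masses, divide both determinants in (\ref{finiteN}) by
$\Delta[\omega]^2$. This replaces their first $n$ rows and columns by divided
differences. These are Cauchy integrals of $K_N$, so they still converge. The
denominator tends to $(2\pi)^{-n}Z_0>0$, and the conclusion is unchanged. This
completes the proof of the theorem.

\subsection{Examples}

For $n=0$, formula (\ref{main}) is the sine kernel determinant. For $n=k=1$ it is
the two-flavour density of \cite{DN},
\begin{equation}
\rho_s(u)=\frac1\pi\left(1-\frac\omega{u^2+\omega^2}\,
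\frac{\cosh2\omega-\cos2u}{\sinh2\omega}\right).
\end{equation}

In general the determinants in (\ref{main}) are Gram determinants of the functions
$\e^{\omega_jq}$ and $\e^{-iu_lq}$ in $L^2([-1,1],dq/2)$. So $\pi\rho_s(u)$ is the
squared distance from $\e^{-iuq}$ to the span of the $\e^{\omega_jq}$. In the
massless limit this span becomes the polynomials of degree less than $n$. The
Legendre expansion of a plane wave then gives, for $u>0$,
\begin{equation}
\rho_s(u)=\frac1\pi-\frac1u\sum_{m=0}^{n-1}\bigl(m+\tfrac12\bigr)J_{m+\frac12}(u)^2
=\frac u4\,\bigl(T_{n-\frac12}+T_{n+\frac12}\bigr),
\end{equation}
where $T_\nu=J_\nu(u)^2-J_{\nu-1}(u)J_{\nu+1}(u)$. The second equality follows from
$T_{-1/2}+T_{1/2}=4/(\pi u)$ and $T_{\nu-1}-T_{\nu+1}=4\nu J_\nu^2/u^2$, a
consequence of the Bessel recursion. This is the massless density of
\cite{VZ,Szabo}.

\appendix
\section{Convergence Estimates}

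This appendix justifies the three limits taken in sections 3.2 and 3.3. In the
parametrization (\ref{global}), every $\theta$-coefficient of $\Mt$ is
$O(\|g\|^2)$. The inverse and the Berezinian of $1+tL$ have finite expansions about
$\theta=0$, where the operator norm of $(1+tL)^{-1}$ is at most $\sqrt2$. The
vector field $v_t$ acts by
\begin{equation}
v_t(P)=-U\begin{pmatrix}0&(1+tL)^{-1}\Mt_{+-}\\0&0\end{pmatrix}U^{-1}.
\end{equation}
Hence every $\theta$-coefficient of $F_t$, $\partial_tF_t$ and $F_t\,v_t(P)$ is
bounded by
\begin{equation}
C\,(1+\tau+\|g\|)^m\,\exp\bigl(-c\,\|g\|^2-2\tau E|_{\theta=0}\bigr),
\label{bound}
\end{equation}
with constants independent of $\tau$ and $g$.

\subsubsection*{The Boundary at Infinity}

Let $h=\tr\sigma Q_{BB}$, whose body is $\|g_B\|^2$. Let $\chi$ be a smooth,
compactly supported function on $\mathbb R$ that equals $1$ near $0$. Then
$\chi(h/\Lambda)$ has compact support, and (\ref{div}) gives
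\begin{equation}
\int DQ~\chi(h/\Lambda)\,\partial_tF_t
=-\frac1\Lambda\int DQ~\chi'(h/\Lambda)\,F_t\,v_t(h).
\end{equation}
Let $\Lambda\to\infty$. By (\ref{bound}) the right side tends to zero and the left
side to $\partial_t\int DQ\,F_t$. This proves (\ref{indep}).

\subsubsection*{Away from the Zeros of $E$}

At $\theta=0$ the ghost block $A=\sigma g_B^\dagger|y|g_B$ of $\Mt$ satisfies
$\tr y^2=\tr A^2=\|A\|^2-4\|A_{+-}\|^2$. So
$4E\geq\|g_B^\dagger|y|g_B\|^2-\tr y^2$, which tends to infinity with $\|g\|$. The
body of $E$ therefore has a positive lower bound outside any neighbourhood of its
zeros.

Around each zero take a cutoff with small support, equal to $1$ near the zero and
depending only on the commuting coordinates in (\ref{local}). By (\ref{bound}), the
part of $\int DQ\,F_t$ not covered by these cutoffs is exponentially small in
$\tau$.

\subsubsection*{Near the Zeros of $E$}

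Let $z$ denote the commuting coordinates in (\ref{local}). The masses are real and
distinct, so $L_0$ is invertible and $L_0^2$ is positive. On a small enough support
$L$ is invertible, and by (\ref{quad}) the body of $E$ is at least $c'|z|^2$ with
$c'>0$.

After the rescaling by $\tau^{-1/2}$, the body of $\tau E$ is still at least
$c'|z|^2$. Its other coefficients stay bounded as $\tau\to\infty$, because $E$ is
even and each of them multiplies at least two Grassmann variables. The coefficients
of $\e^H$, of $\sdet(\tau^{-1}+(1+i)L)$ and of the density of $DQ$ also stay
bounded. Every coefficient of the rescaled integrand is thus at most
$C\e^{-2c'|z|^2}$ in modulus, and dominated convergence applies.

\begin{thebibliography}{99}\small

\bibitem{VZ} J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. {\bf 73} (1994)
2288.

\bibitem{DN} P.H. Damgaard and S.M. Nishigaki, Phys. Rev. {\bf D57} (1998) 5299.

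\bibitem{AD} G. Akemann and P.H. Damgaard, Nucl. Phys. {\bf B528} (1998) 411;
{\it Consistency conditions for finite-volume partition functions},
hep-th/9802174.

\bibitem{Szabo} R.J. Szabo, {\it Microscopic spectrum of the QCD Dirac operator in
three dimensions}, hep-th/0009237.

\bibitem{Zcirc} M.R. Zirnbauer, {\it Supersymmetry for systems with unitary
disorder: circular ensembles}, chao-dyn/9609007.

\bibitem{ADDV} G. Akemann, D. Dalmazi, P.H. Damgaard and J.J.M. Verbaarschot,
{\it QCD$_3$ and the replica method}, hep-th/0011072.

\bibitem{ADS} T. Andersson, P.H. Damgaard and K. Splittorff, {\it The replica
method and Toda lattice equations for QCD$_3$}, hep-th/0410163.

\bibitem{AS} A.V. Andreev and B.D. Simons, Phys. Rev. Lett. {\bf 75} (1995) 2304.

\bibitem{FS} Y.V. Fyodorov and E. Strahov, {\it Characteristic polynomials of
random Hermitian matrices and Duistermaat-Heckman localisation on non-compact
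K\"ahler manifolds}, math-ph/0201045.

\bibitem{CFZ} J.B. Conrey, D.W. Farmer and M.R. Zirnbauer, {\it Howe pairs,
supersymmetry, and ratios of random characteristic polynomials for the unitary
groups $U(N)$}, math-ph/0511024.

\bibitem{BDS} J. Baik, P. Deift and E. Strahov, {\it Products and ratios of
characteristic polynomials of random Hermitian matrices}, math-ph/0304016.

\bibitem{BS} A. Borodin and E. Strahov, {\it Averages of characteristic
polynomials in random matrix theory}, math-ph/0407065.

\bibitem{KG} M. Kieburg and T. Guhr, J. Phys. {\bf A43} (2010) 075201.

\bibitem{RB} A. Ran\c{c}on and I. Balog, {\it Exact generating function of a
zero-dimensional supersymmetric non-linear sigma model}, arXiv:2009.02958.

\bibitem{DH} J.J. Duistermaat and G.J. Heckman, Invent. Math. {\bf 69} (1982) 259.

\bibitem{Zrep} M.R. Zirnbauer, {\it Another critique of the replica trick},
cond-mat/9903338.

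\bibitem{SZ} A. Schwarz and O. Zaboronsky, Commun. Math. Phys. {\bf 183} (1997)
463.

\bibitem{Lavaud} P. Lavaud, {\it Equivariant cohomology and localization formula
in supergeometry}, math/0402068.

\bibitem{SV} V. Serganova and D. Vaintrob, {\it Localization for CS manifolds and
volume of homogeneous superspaces}, arXiv:2212.07503.

\bibitem{BW} J.-M. Bismut, Commun. Math. Phys. {\bf 103} (1986) 127; E. Witten,
J. Geom. Phys. {\bf 9} (1992) 303.

\bibitem{Libine} M. Libine, {\it A fixed point localization formula for the
Fourier transform of regular semisimple coadjoint orbits}, math/0302352.

\bibitem{Berezin} F.A. Berezin, {\it Introduction to Superanalysis} (Reidel, 1987).

\bibitem{IS} D.A. Ivanov and M.A. Skvortsov, {\it Dyson-Maleev representation of
nonlinear sigma-models}, arXiv:0801.2180; J. M\"uller-Hill, {\it A proof of the
continuous Dyson-Maleev representation}, arXiv:1012.4721.

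\bibitem{Zriem} M.R. Zirnbauer, J. Math. Phys. {\bf 37} (1996) 4986.

\bibitem{Mehta} M.L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).

\bibitem{AV} G. Akemann and G. Vernizzi, {\it Characteristic polynomials of
complex random matrix models}, hep-th/0212051.

\bibitem{DLMF} F.W.J. Olver et al. (eds.), {\it NIST Handbook of Mathematical
Functions} (Cambridge University Press, 2010).

\end{thebibliography}
\end{document}
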